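\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cU}{\mathcal U}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}

\begin{document}

\title{Optimal social distancing and vaccination in a low attack rate epidemic structured by time since infection: a sharp criterion for uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the control problem of d'Onofrio, Iannelli, Manfredi and Marinoschi, in which an infection structured by time since infection is contained by social distancing and vaccination under the low attack rate hypothesis. An optimal pair is known to exist and to satisfy first-order necessary conditions. We determine when these conditions are also sufficient, and the optimal pair is unique, for all infections, all vaccine arrival times and all weights of the distancing cost $Q$. This happens if and only if $Q$ is convex in the logarithm of the contact rate and the vaccination period is no longer than an explicit critical length, which depends only on the waning rate and on the vaccination cost. Under the same condition on $Q$, we prove uniqueness on every horizon when vaccination is prescribed. For exponentially declining infectiousness we prove it for all cost weights when the vaccination period is at most half the mean duration of immunity.
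\end{abstract}

\section{Introduction}
During the COVID-19 pandemic, governments had to decide how far to restrict contacts while waiting for a vaccine, and later how to combine restrictions with immunization. Optimal control is the natural language for such decisions. In practice a policy is usually computed by solving first-order necessary conditions. Since the contact rate multiplies the state, the cost is in general not convex, and the computed policy need be neither optimal nor the only candidate.

A general setting for the problem was proposed by d'Onofrio, Iannelli, Manfredi and Marinoschi \cite{DIMM}. Their model allows an arbitrary profile of infectiousness, waning immunity and a late arrival of the vaccine. It rests on the \emph{low attack rate} (LAR) hypothesis, by which the depletion of susceptibles due to infection is neglected. They proved that an optimal pair exists and derived the necessary conditions that it satisfies. Their results do not address sufficiency or uniqueness.

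For compartmental models, the usual method gives uniqueness when the whole horizon is short compared with all the data \cite{FLM,Freddi}. Uniqueness on every horizon has recently been obtained for sparse control of exponentially stable bilinear systems \cite{ED}, whereas an uncontrolled outbreak is unstable. Two distinct optimal lockdowns have been observed numerically in a nonlinear model \cite{Aspri}. Closer to our approach, the cost of a positive system of ordinary differential equations is convex in controls acting on the diagonal, so that Pontryagin's conditions are sufficient \cite{Colaneri,RB}. Convexity in logarithmic variables goes back to Kingman \cite{Kingman}, and underlies the use of geometric programming for static epidemic interventions \cite{Preciado,SB}. We borrow this idea to deal with social distancing. It does not settle the problem with two controls, because the linear part of the vaccination cost is concave in the logarithm of the susceptible fraction.

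Our main result, Theorem \ref{main}, identifies two requirements. The first is that the distancing cost be convex in the logarithm of the contact rate. The second is that the length of the vaccination period not exceed the first zero of a solution of an explicit linear differential equation. If both hold, the conditions of \cite{DIMM} have exactly one solution, which is the optimal pair. This is so whatever the infection, the size of the outbreak, the weights of health and distancing, and the waiting time for the vaccine. If either requirement fails, there are data with several optimal pairs, and data for which the conditions have a non-optimal solution. For this converse we adapt the principle that uniqueness under all linear perturbations forces convexity \cite{VH}.

The critical length is small when the vaccination cost is nearly linear. Keeping the first requirement, we therefore also prove uniqueness for a given infection under a bound on the vaccination period that involves no cost weight. This covers any infection started from its stable age distribution and, with an explicit bound, the exponential example of \cite{DIMM}.

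Sections \ref{smodel} and \ref{socp} recall the model and the control problem. Section \ref{ssuff} proves sufficiency, and Section \ref{ssharp} proves the main theorem. Section \ref{sgiven} deals with a given infection. Remarks and conclusions close the paper.

\section{The epidemiological model}\label{smodel}
Let $s(t)$ be the susceptible fraction and $Y(x,t)$ the density of individuals infected for a time $x\in[0,x^+]$, with $x^+<\infty$. The LAR model of \cite{DIMM} is
\[
\left\{\begin{array}{rl}
i)& s'(t)=-v(t)+\delta(1-s(t)),\qquad s(0)=1,\\[1mm]
ii)& (\partial_t+\partial_x)Y(x,t)=-\gamma(x)Y(x,t),\qquad Y(x,0)=Y_0(x),\\[1mm]
iii)& Y(0,t)=c(t)s(t)Z(t),\qquad Z(t)=\int_0^{x^+}\beta_0(x)Y(x,t)\,dx .
\end{array}\right.
\]
Here $c$ is the contact rate, $v$ the vaccination rate, $\delta>0$ the waning rate, $\beta_0$ the infectiousness and $\gamma$ the removal rate. With $\Gamma(x)=\exp(-\int_0^x\gamma)$, the assumptions are
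\begin{equation}\label{hyp}
\begin{gathered}
\beta_0,\gamma,Y_0\ge0,\qquad \beta_0\in W^{1,\infty}(0,x^+),\qquad \gamma\in L^1_{loc}([0,x^+)),\\
\int_0^{x^+}\gamma=+\infty,\qquad \gamma\Gamma\in L^\infty(0,x^+),\qquad Y_0/\Gamma\in L^\infty(0,x^+).
\end{gathered}
\end{equation}
The kernel $k=\beta_0\Gamma$, extended by zero, is Lipschitz on $[0,\infty)$. Writing $r=cs$, the model reduces to
\begin{equation}\label{ren}
Z(t)=F(t)+\int_0^tk(t-\sigma)r(\sigma)Z(\sigma)\,d\sigma,\qquad
F(t)=\int_0^{x^+}k(x+t)\frac{Y_0(x)}{\Gamma(x)}\,dx .
\end{equation}
Distancing is available on $[0,T]$ and vaccination on $[T_1,T]$, where $0<T_1<T$. We set
\[
\tau=T-T_1,\qquad g(t)=e^{\delta(t-T_1)} .
\]

\section{The optimal control problem}\label{socp}
Let $0<c_-<c_0$. The set $\cU$ consists of the measurable pairs $u=(c,v)$ with $c_-\le c\le c_0$, $0\le v\le\delta$, and $v=0$ on $[0,T_1)$. Pairs equal almost everywhere are identified. The cost is
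\[
\Phi(c,v)=A_0J(cs)+A_1\cQ(c)+\cG(v),
\]
where
\[
J(r)=\int_0^TrZ\,dt,\qquad \cQ(c)=\int_0^TQ(c)\,dt,\qquad \cG(v)=\int_0^TG(v)\,dt,
\]
and $G(v)=A_{21}v+\frac12A_{22}v^2$. All the weights are positive. Throughout the paper,
\[
Q\in C^1([c_-,c_0])\ \text{is nonnegative and strictly convex},\qquad Q(c_0)=0 .
\]
In particular $Q'<0$ on $[c_-,c_0)$. On $[T_1,T]$ the function
\begin{equation}\label{S}
S(t):=g(t)s(t)=1+\int_{T_1}^tg\,w\,d\sigma,\qquad w=\delta-v,
\end{equation}
is nondecreasing, and $1/g\le s\le1$.

To a pair $(c^*,v^*)\in\cU$, with state $(s^*,Z^*)$ and $r^*=c^*s^*$, corresponds the dual system
\begin{equation}\label{dual}
q(t)=A_0+\int_t^Tk(\sigma-t)r^*(\sigma)q(\sigma)\,d\sigma,\qquad
-p'+\delta p=\frac m{s^*},\quad p(T)=0,
\end{equation}
where $m=q\,r^*Z^*\ge0$. We call the pair an \emph{extremal} if, for all numbers $a\in[c_-,c_0]$ and $b\in[0,\delta]$,
\begin{equation}\label{foc}
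\left\{\begin{array}{rll}
i)&\big(A_1Q'(c^*)+q\,s^*Z^*\big)(a-c^*)\ge0&\text{a.e. in }[0,T],\\[1mm]
ii)&\big(G'(v^*)-p\big)(b-v^*)\ge0&\text{a.e. in }[T_1,T].
\end{array}\right.
\end{equation}
The following is the result that we shall strengthen.

\begin{theorem}[{\cite[Theorems 2 and 3]{DIMM}}]\label{old}
Under \eqref{hyp}, $\Phi$ has a minimizer in $\cU$, and every minimizer is an extremal.
\end{theorem}

The proof in \cite{DIMM} shows that the derivative of $\Phi$ at $(c^*,v^*)$ in the direction of $(c,v)\in\cU$ is
\[
\int_0^T\big(A_1Q'(c^*)+q\,s^*Z^*\big)(c-c^*)\,dt+\int_{T_1}^T\big(G'(v^*)-p\big)(v-v^*)\,dt .
\]
Thus the extremals are the pairs at which all these derivatives are nonnegative.

\section{Sufficiency of the first-order conditions}\label{ssuff}
Our requirement on the distancing cost is
\begin{equation}\label{LC}
y\mapsto Q(e^y)\ \text{is convex on }[\log c_-,\log c_0],
\end{equation}
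that is, $cQ'(c)$ is nondecreasing. Of the two families proposed in \cite{DIMM}, $Q_0(c^{-\rho}-c_0^{-\rho})$ satisfies \eqref{LC} for every $\rho>0$. The family $Q_0(c_0-c)^\rho$, $\rho>1$, satisfies it exactly when $c_-\ge c_0/\rho$.

We first expand the incidence along chains of transmission. A \emph{chain} is a finite sequence $0<t_1<\dots<t_n<T$, $n\ge1$. Given $(c^*,v^*)\in\cU$, let $\mu$ be the measure on chains with density
\[
A_0F(t_1)\prod_{i=1}^{n-1}k(t_{i+1}-t_i)\prod_{i=1}^nr^*(t_i).
\]
With $K=c_0\|k\|_\infty$, the chains of length $n$ have mass at most $A_0c_0\|F\|_\infty K^{n-1}T^n/n!$, so the series below converge absolutely. For bounded $h$ put $H=\sum_ih(t_i)$. Then
\begin{equation}\label{chain}
A_0J(r^*e^h)=\int e^H\,d\mu,\qquad \int H\,d\mu=\int_0^Tm\,h\,dt .
\end{equation}
The first formula is the Neumann series of \eqref{ren}. More precisely, for $r=r^*e^h$ the last time of the chain has density $A_0rZ$ under $e^H\mu$. For the second, split a chain at a marked time $t$. The possible pasts sum to $Z^*(t)$, the marked time contributes $r^*(t)$, and the possible futures, with the factor $A_0$, sum to $q(t)$.

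\begin{proposition}\label{plog}
Let \eqref{hyp} and \eqref{LC} hold, and let $(c^*,v^*)\in\cU$ satisfy $(\ref{foc},i)$. Then for all $(c,v)\in\cU$,
\begin{equation}\label{Psi}
\Phi(c,v)-\Phi(c^*,v^*)\ \ge\ \Psi(v):=\int_{T_1}^T\Big[m\log\frac s{s^*}+G(v)-G(v^*)\Big]dt .
\end{equation}
Moreover $\Phi(c,v^*)>\Phi(c^*,v^*)$ if $c\ne c^*$.
\end{proposition}

\begin{proof}
Take $h=\log(r/r^*)$ in \eqref{chain}. Since $e^H\ge1+H$,
\begin{equation}\label{in1}
A_0J(r)-A_0J(r^*)\ge\int_0^Tm\Big(\log\frac c{c^*}+\log\frac s{s^*}\Big)dt .
\end{equation}
By \eqref{LC} and $(\ref{foc},i)$,
\begin{equation}\label{in2}
A_1Q(c)-A_1Q(c^*)+m\log\frac c{c^*}\ \ge\ c^*\big(A_1Q'(c^*)+q\,s^*Z^*\big)\log\frac c{c^*}\ \ge\ 0 .
\end{equation}
These two inequalities give \eqref{Psi}.

If $v=v^*$ and the two costs agree, both are equalities. Then $H=0$ $\mu$-a.e., so $rZ=r^*Z^*$, and $Z=Z^*$ by \eqref{ren}. Hence $c=c^*$ where $Z^*>0$. Where $Z^*=0$ we have $m=0$, so equality in \eqref{in2} gives $Q(c)=Q(c^*)$, and again $c=c^*$.
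\end{proof}

The renewal equation has disappeared from $\Psi$, but $\Psi$ contains the concave term $\log s$. The next result estimates its effect. We denote by
\[
\bar p=G'(\delta)=A_{21}+\delta A_{22}
\]
the largest marginal cost of vaccination. The point is that $p$, which grows with the epidemic, may be truncated at $\bar p$.

\begin{proposition}\label{pver}
Let \eqref{hyp} and \eqref{LC} hold and let $(c^*,v^*)$ be an extremal. Let $\pi$ be either $p$ or $\min(p,\bar p)$, and set
\begin{align*}
\cE(v)&=\int_{T_1}^T\big[G(v)-G(v^*)-\pi\,(v-v^*)\big]dt,\\
N(\omega)&=\int_{T_1}^T\pi(t)\omega(t)\int_{T_1}^tg(\sigma)\omega(\sigma)\,d\sigma\,dt .
\end{align*}
Then $\cE(v)\ge\frac12A_{22}\|v-v^*\|_2^2$ for admissible $v$, and the quadratic form $N$ is nonnegative. If $\cE(v)\ge N(v-v^*)$ for all admissible $v$, then $(c^*,v^*)$ is the only optimal pair.
\end{proposition}

\begin{proof}
Where $p>\bar p$, condition $(\ref{foc},ii)$ forces $v^*=\delta$. Hence $(\ref{foc},ii)$ remains true with $\pi$ in place of $p$, which gives the bound on $\cE$. By \eqref{dual}, $p/g$ is nonincreasing. So $P=\pi/g$ is Lipschitz and nonincreasing, with $P(T)=0$. Putting $\Xi(t)=\int_{T_1}^tg\,\omega\,d\sigma$, we obtain
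\begin{equation}\label{N}
N(\omega)=\int_{T_1}^TP\,\Xi\,\Xi'\,dt=\frac12\int_{T_1}^T(-P')\,\Xi^2\,dt\ \ge\ 0 .
\end{equation}

Now let $\omega=v-v^*=w^*-w$, $\xi=s/s^*$ and
\[
D=\frac w\xi-w^*+w^*\log\xi .
\]
Since $s'=w-\delta s$, we have $(\log\xi)'=w/s-w^*/s^*$ and $(ps^*)'=pw^*-m$. Therefore $(ps^*\log\xi)'=pD-m\log\xi$. As $\xi(T_1)=1$ and $p(T)=0$, it follows that $\int m\log\xi=\int pD$. Where $p\ne\pi$ we have $p>\pi$ and $w^*=0$, so that $D\ge0$. Thus
\begin{equation}\label{PsiD}
\Psi(v)\ge\int_{T_1}^T\big[G(v)-G(v^*)+\pi D\big]dt .
\end{equation}
Consider
\[
B=S-S^*-S^*\log\frac S{S^*}=\int_{S^*}^S\frac{y-S^*}y\,dy .
\]
By \eqref{S}, $S^*-S=\Xi$ and $S,S^*\ge1$. Hence $B\le\Xi^2/2$, strictly where $\Xi\neq0$. Also $B(T_1)=0$ and
\[
B'=g\,\big[w(1-1/\xi)-w^*\log\xi\big]=-g\,(\omega+D).
\]
Substituting $D=-\omega-B'/g$ in \eqref{PsiD} and integrating by parts,
\[
\Psi(v)\ \ge\ \cE(v)-\int_{T_1}^T(-P')B\,dt\ \ge\ \cE(v)-N(\omega).
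\]
If $N(\omega)>0$, the last inequality is strict by \eqref{N}. If $N(\omega)=0$, then $\Psi(v)\ge\frac12A_{22}\|\omega\|_2^2$. Under the stated hypothesis we thus have $\Psi(v)>0$ for all $v\ne v^*$, and Proposition \ref{plog} concludes the proof.
\end{proof}

We now introduce the critical length. Let
\[
\chi=\frac{\bar p}{A_{22}}=\delta+\frac{A_{21}}{A_{22}},
\]
and let $\tau^*$ be the first positive zero of the solution of
\begin{equation}\label{Om}
\Omega''+\chi\delta e^{\delta t}\,\Omega=0,\qquad \Omega(0)=1,\quad\Omega'(0)=-\chi .
\end{equation}
In the variable $2\sqrt{\chi/\delta}\,e^{\delta t/2}$ this is Bessel's equation of order zero. The number $\tau^*$ plays the role of Jacobi's conjugate point for the form
\[
\cT_\tau(f)=\int_0^\tau\!\!\int_0^\tau e^{\delta\min(t,\sigma)}f(t)f(\sigma)\,d\sigma\,dt .
\]

\begin{lemma}\label{lspec}
The zero $\tau^*$ exists, and $\delta^{-1}\log(1+\delta/\chi)\le\tau^*<1/\chi$. If $\tau\le\tau^*$, then $\chi\cT_\tau(f)\le\|f\|_2^2$ for all $f\in L^2(0,\tau)$. If $\tau>\tau^*$, this inequality fails for some bounded $f\ge0$.
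\end{lemma}

\begin{proof}
While positive, $\Omega$ is strictly concave, so it vanishes before $1/\chi$. On $[0,\tau^*]$ the function $\varphi=-\Omega'$ is positive and increasing, and
\begin{equation}\label{eig}
\varphi(t)=\chi\int_0^{\tau^*}e^{\delta\min(t,\sigma)}\varphi(\sigma)\,d\sigma .
\end{equation}
Indeed, both sides equal $\chi$ at $t=0$ and have derivative $\chi\delta e^{\delta t}\Omega$. At $t=\tau^*$ this gives $1\le\chi(e^{\delta\tau^*}-1)/\delta$, which is the lower bound.

If $\tau\le\tau^*$, extend $f$ by zero and apply Schur's test: integrate
\[
2f(t)f(\sigma)\le f(t)^2\frac{\varphi(\sigma)}{\varphi(t)}+f(\sigma)^2\frac{\varphi(t)}{\varphi(\sigma)}
\]
against the kernel and use \eqref{eig}. If $\tau>\tau^*$, take $f=\varphi$ on $[0,\tau^*]$ and $f=\varepsilon>0$ on $(\tau^*,\tau]$. By \eqref{eig}, $\chi\cT_\tau(f)-\|f\|_2^2=C\varepsilon+O(\varepsilon^2)$ with $C>0$.
\end{proof}

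\begin{theorem}\label{suff}
Let \eqref{hyp} and \eqref{LC} hold. An extremal $(c^*,v^*)$ is the only optimal pair in each of the following cases:
\begin{itemize}
\item[(i)] $\tau\le\tau^*$;
\item[(ii)] its dual variable satisfies $-p'\ge\delta g\,p$ a.e. in $[T_1,T]$.
\end{itemize}
\end{theorem}

\begin{proof}
We check the hypothesis of Proposition \ref{pver}, with $\omega=v-v^*$.

In case (i) take $\pi=\min(p,\bar p)$. By Lemma \ref{lspec},
\[
N(\omega)\le\frac{\bar p}2\,\cT_\tau\big(|\omega(T_1+\cdot)|\big)\le\frac{A_{22}}2\|\omega\|_2^2\le\cE(v).
\]

In case (ii) take $\pi=p$. For $a\in(0,\delta)$ let $\omega_a=\mathbf 1_{\{v>a\}}-\mathbf 1_{\{v^*>a\}}$, so that $\omega=\int_0^\delta\omega_a\,da$. By $(\ref{foc},ii)$, $v^*>a$ exactly where $p>G'(a)$. Using this, and the convexity of $N$, we get
\[
\cE(v)=\int_0^\delta\!\!\int_{T_1}^T|G'(a)-p|\,|\omega_a|\,dt\,da,\qquad
N(\omega)\le\int_0^\delta\delta N(\omega_a)\,da .
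\]
Fix $a$. The function $p$ is nonincreasing and $p(T)=0$. Let $t_a$ be the first time in $[T_1,T]$ at which $p\le G'(a)$. Then $\omega_a\le0$ before $t_a$ and $\omega_a\ge0$ after $t_a$, and $p(t_a)=G'(a)$ unless $t_a=T_1$. In
\[
\delta N(\omega_a)=\iint_{\sigma<t}\delta g(\sigma)p(t)\,\omega_a(\sigma)\omega_a(t)\,d\sigma\,dt
\]
the factor $\delta g(\sigma)p(t)$ is bounded both by $-p'(t)$ and by $-p'(\sigma)$. The region $\sigma<t_a<t$ gives a nonpositive contribution. Since $|\omega_a|\le1$, the regions $\sigma<t<t_a$ and $t_a<\sigma<t$ give at most
\[
\int_{T_1}^{t_a}|\omega_a(\sigma)|\big(p(\sigma)-p(t_a)\big)d\sigma
\quad\text{and}\quad
\int_{t_a}^T|\omega_a(t)|\big(p(t_a)-p(t)\big)dt .
\]
Their sum is at most $\int_{T_1}^T|G'(a)-p||\omega_a|\,dt$. Hence $N(\omega)\le\cE(v)$.
\end{proof}

\section{A sharp criterion for uniqueness}\label{ssharp}
In this section we fix $c_-$, $c_0$, $Q$, $\delta$, $A_0$, $A_{21}$, $A_{22}$ and $\tau$. A \emph{scenario} is a choice of the remaining data: $(\beta_0,\gamma,Y_0)$ satisfying \eqref{hyp}, a weight $A_1>0$, and a time $T_1>0$, with $T=T_1+\tau$. Consider the properties
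\begin{itemize}
\item[(S)] in every scenario, every extremal is optimal;
\item[(U)] in every scenario, the optimal pair is unique.
\end{itemize}
We shall show that each of them implies both \eqref{LC} and $\tau\le\tau^*$. The first step is a convexity property of the attainable outcomes. We denote by $\rho_\varepsilon$ a Lipschitz probability density on $\mathbb R$ supported in $[0,\varepsilon]$.

\begin{lemma}\label{lmix}
Assume (S) or (U). Let $T_1>0$, and let $k_0\ge0$ be Lipschitz on $[0,\infty)$ and supported in $[0,T]$. For $u=(c,v)\in\cU$ let $\psi_u$ solve
\[
\psi_u(t)=r(t)\Big(1+\int_t^Tk_0(\sigma-t)\psi_u(\sigma)\,d\sigma\Big).
\]
Given $u^0,u^1\in\cU$ and $\lambda\in[0,1]$, denote by a bar the average of the values at $u^0$ and $u^1$ with weights $1-\lambda$ and $\lambda$. Then there is $u=(c,v)\in\cU$ with
\[
\cG(v)\le\bar\cG,\qquad\cQ(c)\le\bar\cQ,\qquad\psi_u\le\bar\psi\quad\text{a.e. in }[0,T].
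\]
\end{lemma}

\begin{proof}
The set $\cU$ is weak-* compact and metrizable, and $\cQ$, $\cG$ are bounded and weak-* lower semicontinuous on it. The map $u\mapsto\psi_u$ is weak-* continuous. Indeed, along a weak-* convergent sequence the functions $s$ and $\psi_u/r$ are uniformly bounded and equi-Lipschitz. They converge uniformly on subsequences, and one can pass to the limit in their equations, whose solutions are unique.

Fix $\eta\in(0,T)$ and choose
\[
x^+=3T,\qquad\Gamma(x)=1-\frac x{3T},\qquad k=k_0+\rho_\eta(\cdot-2T),\qquad\beta_0=k/\Gamma .
\]
For every bounded $y\ge0$, these data and $Y_0=y\Gamma/A_0$ satisfy \eqref{hyp}. Since $k=k_0$ on $[0,T]$, summing the chains by their first time gives $J=\int_0^TF\psi_u\,dt$. Hence
\begin{equation}\label{lin}
\Phi(u)=\cG(v)+A_1\cQ(c)+\langle y,\Lambda_u\rangle,\qquad
\Lambda_u(x)=\int_0^Tk(x+t)\psi_u(t)\,dt,
\end{equation}
with the scalar product of $L^2(0,3T)$. The functions $\Lambda_u$ are uniformly bounded, and $u\mapsto\Lambda_u$ is continuous from the weak-* topology to the norm of $L^2$.

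For $M>0$ consider on $\mathbb R^2\times L^2(0,3T)$ the $C^1$ function
\[
\Theta(a,b,\zeta)=a+\frac bM+\frac M2(b-\bar\cQ)_+^2+\frac M2\big\|(\zeta-\bar\Lambda)_+\big\|_2^2 .
\]
Its gradient is $(1,A_1,y)$, where
\begin{equation}\label{grad}
A_1=M^{-1}+M(b-\bar\cQ)_+>0,\qquad y=M(\zeta-\bar\Lambda)_+\ge0 .
\end{equation}
Thus each point with $\zeta$ bounded determines a scenario. Write $X_u=(\cG(v),\cQ(c),\Lambda_u)$. We claim that some $u_M\in\cU$ is optimal in the scenario determined by $X_{u_M}$.

Under (S), let $u_M$ minimize $\Theta(X_u)$ on $\cU$. It exists because $\Theta$ is increasing in $a$ and $b$. The map $r\mapsto\psi_u$ is a convergent power series in $L^\infty$, so the chain rule applies. By \eqref{lin}, the directional derivatives of $\Theta(X_u)$ at $u_M$ are those of $\Phi$ in the scenario determined by $X_{u_M}$. So $u_M$ is an extremal, and is optimal by (S).

Under (U), let $C$ be an upper bound for $\cG$ and $\cQ$. The set
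\[
\cK=\{(a,b,\Lambda_u):\ u\in\cU,\ \cG(v)\le a\le C,\ \cQ(c)\le b\le C\}
\]
is compact, and so is its closed convex hull $\hat\cK$. Let $X$ minimize $\Theta$ on $\hat\cK$, and let $(A_1,y)$ be given by \eqref{grad} at $X$. Then $X$ belongs to the face of $\hat\cK$ on which $a+A_1b+\langle y,\zeta\rangle$ is minimal. By Milman's theorem the extreme points of this face lie in $\cK$. By \eqref{lin} and (U), they all equal $X_{u_M}$, where $u_M$ is the optimal pair of this scenario. The Krein--Milman theorem gives $X=X_{u_M}$, which proves the claim.

In both cases $\Phi(u_M)\le(1-\lambda)\Phi(u^0)+\lambda\Phi(u^1)$, that is,
\[
\cG(v_M)-\bar\cG+\frac{\cQ(c_M)-\bar\cQ}M+M\big(\cQ(c_M)-\bar\cQ\big)_+^2+M\big\|(\Lambda_{u_M}-\bar\Lambda)_+\big\|_2^2\le0 .
\]
A weak-* limit point $u_\eta$ as $M\to\infty$ therefore satisfies $\cG\le\bar\cG$, $\cQ\le\bar\cQ$ and $\Lambda_{u_\eta}\le\bar\Lambda$. At $x=2T-t_0$, with $t_0\in[0,T]$, the last inequality reads
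\[
\int_0^T\rho_\eta(t-t_0)\big(\psi_{u_\eta}(t)-\bar\psi(t)\big)dt\le0 .
\]
Integrate against a nonnegative continuous function of $t_0$ and let $\eta\to0$. Since the map $u\mapsto\psi_u$ does not depend on $\eta$, any weak-* limit point of $u_\eta$ has the required properties.
\end{proof}

We apply the lemma first to an infection with two generations.

\begin{proposition}\label{pnec1}
Each of (S) and (U) implies \eqref{LC}.
\end{proposition}

\begin{proof}
Suppose that \eqref{LC} fails. Then $Q(a_0)+Q(b_0)<2Q(\sqrt{a_0b_0})$ for some $a_0\ne b_0$. For $R>0$ define $z\in(c_-,c_0)$ by $(1+Rz)^2=(1+Ra_0)(1+Rb_0)$. Since $z\to\sqrt{a_0b_0}$ as $R\to\infty$, we can fix $R$ with $Q(a_0)+Q(b_0)<2Q(z)$. Consider the compact sets
\begin{align*}
\cA&=\{(a,b)\in[c_-,c_0]^2:\ a+b+Rab\le2z+Rz^2\},\\
\cA'&=\{(a,b)\in[c_-,c_0]^2:\ b\le z,\ \ a(1+Rb)\le z+Rz^2\}\subset\cA,
\end{align*}
and let $d$ and $d'$ be the minima of $Q(a)+Q(b)$ on them. As $(a_0,b_0)\in\cA$, we have $d<2Q(z)$. As $Q$ is strictly decreasing, every minimizer on $\cA$ satisfies
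\begin{equation}\label{level}
a+b+Rab=2z+Rz^2 .
\end{equation}
The only point of $\cA'$ satisfying \eqref{level} is $(z,z)$. Hence $d'>d$.

Let $(a,b)$ be a minimizer on $\cA$. By \eqref{level}, $z=(1-\lambda)b+\lambda a$ for some $\lambda\in[0,1]$. Take $T_1=\tau$, $k_0=R\rho_\varepsilon(\cdot-\tau)$ with $\varepsilon<\tau$, and $v^0=v^1=0$. Let $c^0$ equal $a$ on $[0,\tau)$ and $b$ on $[\tau,2\tau]$, and define $c^1$ by exchanging $a$ and $b$. For any $u=(c,0)$ we have $\psi_u=c$ on $[\tau,2\tau]$ and
\[
\psi_u=c\,(1+R\hat c)\ \text{ on }[0,\tau-\varepsilon],\qquad\hat c(t)=\int\rho_\varepsilon(x)\,c(t+\tau+x)\,dx .
\]
So $\bar\psi=z$ on $[\tau,2\tau]$ and, by \eqref{level}, $\bar\psi=z+Rz^2$ on $[0,\tau-\varepsilon]$. Also $\bar\cG=0$ and $\bar\cQ=\tau d$.

The pair given by Lemma \ref{lmix} therefore has $v=0$ and $(c(t),\hat c(t))\in\cA'$ for a.e. $t\in[0,\tau-\varepsilon]$. By Jensen's inequality and $Q\ge0$,
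\[
(\tau-\varepsilon)d'\le\int_0^{\tau-\varepsilon}\big[Q(c)+Q(\hat c)\big]dt\le\cQ(c)\le\tau d .
\]
This is false for small $\varepsilon$.
\end{proof}

Next we use many generations. A change in vaccination can then be offset by a slight change in distancing, spread over the whole waiting period.

\begin{proposition}\label{pnec2}
Each of (S) and (U) implies $\tau\le\tau^*$.
\end{proposition}

\begin{proof}
By Proposition \ref{pnec1}, \eqref{LC} holds. In this proof $v$, $w$, $s$ and $S$ are regarded as functions of the time $t\in[0,\tau]$ elapsed since $T_1$, while $c$, $r$ and $\psi$ remain functions on $[0,T]$.

\emph{Step 1.} We claim that for all schedules $v^0,v^1$, all $\lambda\in[0,1]$ and $\eta>0$, and every probability measure $\nu$ on $[0,\tau]$, there is a schedule $v$ with
\begin{equation}\label{claim}
\cG(v)\le\bar\cG,\qquad\int\log s\,d\nu\le\int\big[(1-\lambda)\log s^0+\lambda\log s^1\big]d\nu+\eta .
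\end{equation}
The functions $\log s$ form a bounded equi-Lipschitz family. Every $\nu$ is a weak limit of normalized Lebesgue measures on finite unions of intervals: approximate $\nu$ by finitely many interior atoms, and replace each by a short interval of length proportional to its mass. It is therefore enough to treat the normalized Lebesgue measure on such a union $E$.

Fix $z\in(c_-,c_0)$ and put $\kappa=-zQ'(z)>0$. Take $T_1=n\tau$ and $k_0=\varepsilon^{-1}\rho_\varepsilon(\cdot-\tau)$. For $j=0,1$ define
\[
c^j(t+i\tau)=z\,s^j(t)^{-1/(n+1)}\qquad(t\in E,\ i=0,\dots,n),
\]
and $c^j=c_0$ elsewhere. Since $e^{-\delta\tau}\le s^j\le1$, the pairs $u^j=(c^j,v^j)$ are admissible for large $n$. From $Q(ze^y)=Q(z)-\kappa y+o(y)$ we get
\begin{equation}\label{up}
\cQ(c^j)=(n+1)|E|Q(z)+\kappa\int_E\log s^j\,dt+o(1)\qquad(n\to\infty).
\end{equation}

Keep $n$ fixed for the moment. Let $X_0=0$, and let $X_i$ be the partial sums of independent random variables with density $\rho_\varepsilon$. A chain makes at most $n$ steps, so for $u\in\cU$ and $0<t<\tau-n\varepsilon$,
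\[
\varepsilon^n\psi_u(t)=\sum_{l=0}^n\varepsilon^{n-l}\;\mathbb E\prod_{i=0}^lr(t+i\tau+X_i).
\]
For $\varepsilon\le1$ this lies between two positive constants. For $u=u^0,u^1$ it tends to $z^{n+1}$ a.e. in $E$ as $\varepsilon\to0$.

Let $u=(c,v)$ be given by Lemma \ref{lmix}. Keeping only the term $l=n$ and using Jensen's inequality,
\[
\sum_{i=0}^n\mathbb E\log r(t+i\tau+X_i)\le\log\big(\varepsilon^n\bar\psi(t)\big).
\]
Integrate over $E\cap(0,\tau-n\varepsilon)$. Since $\log r$ is uniformly bounded, $0\le X_i\le n\varepsilon$, and $E$ is a finite union of intervals, removing the shifts $X_i$ and restoring the whole of $E$ changes the left side by $O(\varepsilon)$. Hence
\[
\sum_{i=0}^n\int_E\log\frac{c(t+i\tau)}z\,dt+\int_E\log s\,dt\le o(1)\qquad(\varepsilon\to0).
\]
By \eqref{LC}, $Q(c)\ge Q(z)-\kappa\log(c/z)$. Together with $Q\ge0$, this gives
\[
\cQ(c)\ge(n+1)|E|Q(z)+\kappa\int_E\log s\,dt-o(1)\qquad(\varepsilon\to0).
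\]
Compare this with $\cQ(c)\le\bar\cQ$ and \eqref{up}. Choosing first $n$ large and then $\varepsilon$ small, we obtain \eqref{claim}.

\emph{Step 2.} Let $\nu$ have density $\delta e^{-\delta t}$ on $[0,\tau)$ and an atom of mass $e^{-\delta\tau}$ at $\tau$, so that $\nu([t,\tau])=e^{-\delta t}$. By \eqref{S} and Fubini's theorem,
\begin{equation}\label{mom}
\int(S-1)\,d\nu=\int_0^\tau w\,dt,\qquad\int(S-1)^2\,d\nu=\cT_\tau(w).
\end{equation}
Take $v^0\equiv\delta$ and define
\[
L(v)=\int\log S\,d\nu,\qquad
\Sigma(v)=\cG(v^0)-\cG(v)=\bar p\int_0^\tau w\,dt-\frac{A_{22}}2\|w\|_2^2 .
\]
Both vanish at $v^0$. Suppose $\tau>\tau^*$, let $f$ be given by Lemma \ref{lspec}, and put $v^1=\delta-\varepsilon f$. By \eqref{mom},
\begin{equation}\label{gain}
\Sigma(v^1)-\bar pL(v^1)=\frac{\varepsilon^2A_{22}}2\big(\chi\cT_\tau(f)-\|f\|_2^2\big)+O(\varepsilon^3)>0
\end{equation}
for a small $\varepsilon>0$, which we fix.

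Step 1 with $\eta=\lambda^2$ gives $v_\lambda$ with $\Sigma(v_\lambda)\ge\lambda\Sigma(v^1)$ and $L(v_\lambda)\le\lambda L(v^1)+\lambda^2$. Since $S_\lambda\ge1$ and $\nu$ has an atom at $\tau$, we have $S_\lambda(\tau)\to1$ as $\lambda\to0$. Moreover $S_\lambda-1\le S_\lambda(\tau)\log S_\lambda$, so that
\[
\lambda\Sigma(v^1)\le\Sigma(v_\lambda)\le\bar p\int(S_\lambda-1)\,d\nu\le\bar p\,S_\lambda(\tau)\big(\lambda L(v^1)+\lambda^2\big).
\]
Dividing by $\lambda$ and letting $\lambda\to0$ contradicts \eqref{gain}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Fix $c_-$, $c_0$, $Q$, $\delta$, $A_0$, $A_{21}$, $A_{22}$ as in Sections \ref{smodel} and \ref{socp}, and fix the length $\tau=T-T_1$ of the vaccination period. Let $\tau^*$ be the first positive zero of the solution of \eqref{Om}. The following are equivalent:
\begin{itemize}
\item[(a)] $cQ'(c)$ is nondecreasing on $[c_-,c_0]$, and $\tau\le\tau^*$;
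\item[(b)] for all $(\beta_0,\gamma,Y_0)$ satisfying \eqref{hyp}, all $A_1>0$ and all $T_1>0$, conditions \eqref{foc} have exactly one solution in $\cU$;
\item[(c)] for all such data, conditions \eqref{foc} are necessary and sufficient for optimality;
\item[(d)] for all such data, there is exactly one optimal pair.
\end{itemize}
\end{theorem}

\begin{proof}
Under (a), an extremal exists by Theorem \ref{old}, and every extremal is the only optimal pair by Theorem \ref{suff}(i). This gives (b). By Theorem \ref{old}, (b) implies (c) and (d). Each of these implies (a) by Propositions \ref{pnec1} and \ref{pnec2}.
\end{proof}

\section{A given infection, and a worked example}\label{sgiven}
By Lemma \ref{lspec}, $\tau^*<A_{22}/A_{21}$. The critical length is thus short in the regime $A_{22}\ll A_{21}$ envisaged in \cite{DIMM}, and Theorem \ref{main} shows that no longer one is valid for all infections. For a given infection, however, Theorem \ref{suff}(ii) leads to a bound in which the weights play no role.

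As in \cite[Section 2.1]{DIMM}, suppose that control begins after a phase of free growth, so that
\begin{equation}\label{stable}
Y_0(x)=y\,e^{-\alpha x}\Gamma(x),\qquad y>0,\qquad c_0\int_0^{x^+}k(x)e^{-\alpha x}\,dx=1 .
\end{equation}

\begin{theorem}\label{given}
Let \eqref{hyp}, \eqref{LC} and \eqref{stable} hold. There is $\eta_0>0$, depending only on $k$, $c_-$ and $c_0$, such that if $\delta\tau\le\eta_0$ there is exactly one extremal, and it is the optimal pair. This holds for all $T_1$, all $y$ and all positive weights.
\end{theorem}

\begin{proof}
Let $\delta\tau\le1$ and consider any extremal. Then $r_-:=c_-/e\le r^*\le c_0$. Let $\ell$ be the right end of the support of $k$. We write $C$ for positive constants depending only on $k$, $c_-$, $c_0$. Fix $t\in[T_1,T]$ and put $I=[t,\min(t+\ell,T)]$. We first show that
\begin{equation}\label{harn}
m(\sigma)\le Cm(t)\qquad(\sigma\in I).
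\end{equation}
Since $k$ is continuous and positive on an interval, some convolution power $k^{*j}$ has a positive lower bound on an interval $[a,a+\ell]$ with $a\ge\ell$. For $\sigma<0$ set $r^*(\sigma)=c_0$ and $Z^*(\sigma)=ye^{\alpha\sigma}/c_0$. By \eqref{stable},
\[
Z^*(\sigma)=\int_0^\ell k(x)\,(r^*Z^*)(\sigma-x)\,dx\qquad\text{for all }\sigma\le T .
\]
Iterating $j$ times gives $\int_{t-a-\ell}^{t-a}Z^*\le CZ^*(t)$. For $\sigma\ge t-a$ we have
\[
Z^*(\sigma)\le K\int_{t-a-\ell}^{t-a}Z^*+K\int_{t-a}^\sigma Z^*,
\]
so Gronwall's lemma yields $Z^*\le CZ^*(t)$ on $I$. Similarly, extend $q$ by zero after $T$. Iterating \eqref{dual} gives $A_0+\int_{t+a}^{t+a+\ell}q\le Cq(t)$. For $\sigma\in[t,t+a]$ we have
\[
q(\sigma)\le A_0+K\int_{t+a}^{t+a+\ell}q+K\int_\sigma^{t+a}q,
\]
so $q\le Cq(t)$ on $I$. This proves \eqref{harn}.

Let $W_n$ be the $\mu$-mass of the chains with exactly $n$ times in $[t,T]$, and $W=\sum_{n\ge1}W_n$. By \eqref{chain}, $\int_t^Tm=\sum nW_n$. Integrating out the last $n-1$ times gives $W_n\le W_1(K\tau)^{n-1}/(n-1)!$. Hence $\sum_{n\ge1} e^{n-1}W_n\le We^{eK\tau}$, and Jensen's inequality gives $\sum nW_n\le(1+eK\tau)W$.

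Both $k$ and $F$ vanish beyond $\ell$, so almost every chain that meets $[t,T]$ meets $I$. Thus $W\le\int_Im$, and by \eqref{harn},
\[
\int_t^Tm\,d\sigma\le C(1+eK\tau)\min(\ell,\tau)\,m(t)\le C_1\tau\,m(t),
\]
where $C_1$ depends only on $k$, $c_-$, $c_0$. Since $S^*$ is nondecreasing,
\[
p(t)=g(t)\int_t^T\frac m{S^*}\,d\sigma\le C_1\tau\,\frac{m(t)}{s^*(t)} .
\]
By \eqref{dual}, $-p'\ge\big((C_1\tau)^{-1}-\delta\big)p$. As $g\le e$, Theorem \ref{suff}(ii) applies to every extremal when $\delta\tau\le\eta_0:=\min\{1,\,1/(C_1(1+e))\}$.
\end{proof}

For the example of \cite[Section 6]{DIMM} the bound can be made explicit. There $x^+=\infty$, and
\begin{equation}\label{expo}
k(x)=\bar\beta e^{-\theta x},\qquad F(t)=Z_0e^{-\theta t},\qquad\bar\beta,\theta,Z_0>0 .
\end{equation}
Theorem \ref{old} and Section \ref{ssuff} use only that $k$ and $F$ are nonnegative and Lipschitz on $[0,T]$, so they apply to this case.

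\begin{proposition}\label{pexp}
Let \eqref{LC} and \eqref{expo} hold, with any $T_1$ and any positive weights. If $\delta\tau\le1$, then along every extremal $v^*$ is nonincreasing on $[T_1,T]$. If $\delta\tau\le1/2$, there is exactly one extremal, and it is the optimal pair.
\end{proposition}

\begin{proof}
We have $(Z^*)'=(\bar\beta r^*-\theta)Z^*$ and $q'=(\theta-\bar\beta r^*)q-\theta A_0$. So $\Pi=qZ^*$ is decreasing, as observed in \cite{DIMM}. Let $\mathcal C(y)$ be the minimizer of $A_1Q(c)+yc$ on $[c_-,c_0]$, so that $c^*=\mathcal C(\Pi s^*)$. The function $\mathcal C$ is continuous and nonincreasing. By \eqref{LC}, $y\,\mathcal C(y)$ is nondecreasing, since it equals $-A_1\mathcal C\,Q'(\mathcal C)$ where $c_-<\mathcal C<c_0$.

We claim that $\Pi c^*/g$ is nonincreasing on $[T_1,T]$. Compare two times $t<\sigma$. If $\Pi s^*$ is at least as large at $\sigma$ as at $t$, then $c^*(\sigma)\le c^*(t)$, and the required inequality follows. Otherwise write
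\[
\frac{\Pi c^*}g=\frac{\Pi s^*\,\mathcal C(\Pi s^*)}{S^*} .
\]
From $t$ to $\sigma$ the numerator does not increase and the denominator does not decrease. This proves the claim.

It follows that $p(t)=g(t)\int_t^T\Pi c^*/g\,d\sigma\le(T-t)\Pi(t)c^*(t)$, and therefore
\[
-p'=\Pi c^*-\delta p\ \ge\ \Big(\frac1{T-t}-\delta\Big)p .
\]
If $\delta\tau\le1$, then $p$ is nonincreasing, and so is $v^*$ by $(\ref{foc},ii)$. If $\delta\tau\le1/2$, put $b=\delta(t-T_1)$. Then
\[
\delta(T-t)(1+g(t))\le(\tfrac12-b)(1+e^b)\le(1-2b)e^b\le1 .
\]
Hence $-p'\ge\delta gp$, and Theorem \ref{suff}(ii) applies to every extremal.
\end{proof}

For instance, if immunity lasts one year on average, uniqueness holds for vaccination periods of up to six months, however small $A_{22}>0$ may be.

\section{Some remarks}\label{srem}
Two consequences of Section \ref{ssuff} need \eqref{hyp} and \eqref{LC}, but no restriction on $\tau$.

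\subsection{Prescribed vaccination}
When the supply of doses dictates the schedule $v$, only $c$ is optimized \cite[Section 7.2]{DIMM}. Proposition \ref{plog} uses $(\ref{foc},i)$ alone. On every horizon, therefore, that condition has exactly one solution, which is the unique optimal distancing policy.

\subsection{Long vaccination periods}
An extremal that is not optimal can miss the minimum only by an amount independent of the epidemic. In \eqref{PsiD} take $\pi=\min(p,\bar p)$. Since $1/\xi\ge1-\log\xi$, we have $D\ge-\omega+\omega\log\xi$. Moreover $|\omega|\le\delta$, $|\log\xi|\le\delta(t-T_1)$ and $\cE(v)\ge0$. By \eqref{Psi}, every extremal satisfies
\[
\Phi(c^*,v^*)-\min_{\cU}\Phi\ \le\ \tfrac12\,(A_{21}+\delta A_{22})\,(\delta\tau)^2 .
\]

\section{Concluding remarks}
For the LAR problem of \cite{DIMM} we have found the exact range of costs and vaccination periods in which the first-order conditions single out the optimal pair in every scenario. The two instruments behave differently. Under \eqref{LC}, distancing alone creates no ambiguity on any horizon. Vaccination can create it once the period of availability is longer than $\tau^*$.

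The necessity part uses kernels with a sharply peaked generation time, and the initial data are not constructed explicitly. It does not say that a particular infection has several optimal policies, and the constants of Section \ref{sgiven} are not claimed to be sharp. Finding the exact threshold for a given kernel, and treating the model without the LAR hypothesis, are left open here.

\end{document}
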